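\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ein}{\mathrm{in}}
\newcommand{\eout}{\mathrm{out}}
\newcommand{\fin}{\phi^{\mathrm{in}}}
\newcommand{\fout}{\phi^{\mathrm{out}}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Communicating the sum of $m$ sources to $n$ terminals over an acyclic network: connectivity $\frac{mn}{m+n}+\frac32$ suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a directed acyclic network with unit capacity edges, $m$ sources hold messages over a finite field and each of $n$ terminals demands their sum. Ramamoorthy and Langberg showed that for $m=n=3$, two edge disjoint paths between each source terminal pair suffice for communication at rate one. For general $m$ and $n$, the best known guarantee has been $\min(m,n)$ paths. We prove that $k$ paths suffice whenever
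\[
k\ge\min\Big\{\frac{m+n}{3},\ \frac{mn}{m+n}+\frac32\Big\},
\]
using vector linear codes over any finite field. For $m=n$ this asymptotically halves the known requirement. For every $k$ we achieve rate at least $k/(\frac{mn}{m+n}+\frac32)$. In the other direction, $(\frac14-o(1))\min(m,n)$ paths do not always suffice, even for nonlinear codes. The requirement is therefore $\Theta(\min(m,n))$, and for $m=n$ our bound is optimal within a factor of $2+o(1)$.
\end{abstract}

\begin{IEEEkeywords}
network coding, function computation, sum-networks, multicast, edge connectivity.
\end{IEEEkeywords}

\section{Introduction}

This work studies how much connectivity is needed to deliver the sum of $m$ messages to $n$ terminals. The network is an arbitrary directed acyclic graph whose edges are error-free and have unit capacity. We call it \emph{$k$-connected} if there are $k$ edge disjoint paths from each source to each terminal. Paths that belong to different pairs may overlap in any way. Let $K(m,n)$ be the least $k$ such that every $k$-connected network with $m$ sources and $n$ terminals is \emph{solvable}, i.e., has a zero-error code of rate one.

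The main theorem of Ramamoorthy and Langberg \cite{RL} gives $K(3,3)\le2$. They also showed that $K(3,3)>1$, and left the case of more sources and terminals open. For general $m$ and $n$, the best upper bound known to us is $K(m,n)\le\min(m,n)$. It comes from serving either one source or one terminal at a time \cite{RDS}. We show that considerably fewer paths are needed when $m$ and $n$ are comparable.

\subsection{Main Contributions}

All networks below are directed and acyclic, with unit capacity edges. The codes we construct are vector linear and exist over every finite field.

\begin{itemize}
\item[i)] \emph{Connectivity $(m+n)/3$ suffices (Theorem~\ref{thm:third}).}\\
For $m=n=3$ this is the condition of \cite{RL}. It also gives, for instance, $K(4,5)\le3$ and $K(6,6)\le4$. The code can be found in randomized polynomial time.

\item[ii)] \emph{Connectivity linear in $\min(m,n)$ is necessary (Theorem~\ref{thm:lower}).}\\
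We show that $K(m,n)\ge(\frac14-o(1))\min(m,n)$. This holds for arbitrary codes.

\item[iii)] \emph{Connectivity $\frac{mn}{m+n}+\frac32$ suffices (Theorem~\ref{thm:main}).}\\
This is our main result. More generally, every $k$-connected network has a code of rate at least
\[
\frac{k}{\frac{mn}{m+n}+\frac32}.
\]
When this quantity exceeds one, a code of rate one can be found in randomized polynomial time.
\end{itemize}

In particular,
\[
\Big(\frac14-o(1)\Big)m\ \le\ K(m,m)\ \le\ \Big\lceil\frac{m+3}{2}\Big\rceil .
\]

Section~\ref{sec:back} reviews earlier work, and Section~\ref{sec:model} gives the model and a standard coding lemma. Sections~\ref{sec:third} and~\ref{sec:lower} prove i) and ii). The main result is proved in Sections~\ref{sec:main} and~\ref{sec:load}, with the running time treated in the Appendix. Section~\ref{sec:disc} lists what remains open.

\section{Background and Related Work}
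\label{sec:back}

With one source the problem is multicast. Its capacity is the smallest source terminal max-flow \cite{ACLY}, and linear codes attain it \cite{LYC,KM,Ho}. Ramamoorthy \cite{R08} proved that $K(m,n)=1$ when $\min(m,n)=2$. Following the result $K(3,3)=2$ of \cite{RL}, Shenvi and Dey \cite{SD} characterized all solvable networks with three sources and three terminals. Song et al.\ \cite{SCYF} characterized scalar linear solvability for a class of networks with three sources and any number of terminals. Rai and Dey \cite{RD} showed that, in general, deciding solvability is as hard as it is for multiple unicast. This is a reason to look for simple sufficient conditions.

The closest work for general $m$ and $n$ is that of Rai, Dey and Shenvi \cite{RDS}. By time sharing they obtain rate $k/\min(m,n)$ on $k$-connected networks, and rate $2/\min(m,n)$ on $1$-connected networks with $m,n\ge2$. Their Table~I marks the first bound as conjecturally loose. For $m=n$, Theorem~\ref{thm:main} raises it from $k/m$ to $2k/(m+3)$, an improvement for all $m\ge4$.

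On the negative side, Rai and Das \cite{RDas} constructed networks of capacity $1/d$ with $O(d^2)$ sources and terminals. Replacing edges by parallel copies then gives $K(m,m)=\Omega(\sqrt m)$. Tripathy and Ramamoorthy \cite{TR} used incidence structures to obtain further families with any prescribed connectivity and arbitrarily small capacity. Our lower bound has the same layout as these constructions and the counter-example of \cite{RL}, namely bottleneck edges together with direct edges. As in \cite{RDS,TR}, it rests on recovering all the messages from the bottleneck edges. The linear bound comes from letting each source and terminal use its own large set of bottleneck edges, in place of parallel copies.

Several other ingredients are borrowed. The node labels of Section~\ref{sec:third}, and the idea of computing a partial sum at a well connected node, are from \cite{RL}. Forming different coordinates of a sum at different nodes and then distributing them is familiar from all-reduce algorithms \cite{PY,ZS}. The linear program for minimum cost coded multicast is that of Lun et al.\ \cite{Lun}. What is new in our main proof is that each source contributes only part of its message to such a distributed sum, and each terminal reads only part of the result. Claim~\ref{claim:key} relates the sizes of these parts to the cost of sending what is missing.

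\section{Network coding model}
\label{sec:model}

Let $G=(V,E)$ be a finite directed acyclic graph, with parallel edges allowed. The sources $S=\{s_1,\dots,s_m\}$ have no incoming edges, and the terminals $T=\{t_1,\dots,t_n\}$ have no outgoing edges. The connectivity $k$ is always a positive integer. A node $u$ \emph{reaches} $v$ if there is a path, possibly of length zero, from $u$ to $v$.

In an \emph{$(r,\ell)$ code} over a finite field $\F$, source $s_i$ holds $X_i\in\F^r$. Each edge carries a vector in $\F^\ell$ that is a function of the information at its tail. Each terminal must output $Z=\sum_iX_i$ for all values of the messages. The \emph{rate} is $r/\ell$, and the code is \emph{(vector) linear} if all its maps are $\F$-linear. The network is \emph{solvable} if it has an $(\ell,\ell)$ code for some $\ell$ and $\F$. A code of rate at least one gives such a code by padding. Identifying $\F^\ell$ with an extension field turns an $(\ell,\ell)$ code into one that sends a single symbol per edge, although it need not be linear over the larger field.

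We use two reductions. First, a linear $(r,\ell)$ code over an extension of $\F$ of degree $d$ is a linear $(dr,d\ell)$ code over $\F$. In constructing codes we may therefore assume that $\F$ is large. Second, consider the \emph{reverse network}, obtained by reversing all edges and exchanging sources with terminals. A network has a linear $(r,\ell)$ code if and only if its reverse has one, and one code is obtained from the other by transposing the local coding matrices \cite{RD}.

For $R\subseteq V$, let $\ein(R)$, $\eout(R)$ and $E(R)$ be the sets of edges that enter $R$, leave $R$, and have both ends in $R$. The value of a function on a set means the sum of its values on the elements. Given nonnegative functions $w$ on $E$ and $z$ on $V$, define
\begin{align*}
\fout(s;w,z)&=\min_{R\ni s}\ \big[z(R)+w(\eout(R))\big],\\
\fin(t;w,z)&=\min_{R\ni t}\ \big[z(R)+w(\ein(R))\big].
\end{align*}
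By the max-flow min-cut theorem, $\fout$ is the largest flow that $s$ can send under capacities $w$ if each node $v$ can absorb $z(v)$ units. Likewise, $\fin$ is the largest flow that $t$ can receive if each node $v$ can supply $z(v)$ units.

The next lemma is a standard consequence of the algebraic approach of \cite{KM,Ho}. We prove it in the form that we need.

\begin{lemma}
\label{lem:code}
Let $w$ and $z$ be integer valued and let $N=z(V)$. Assign the coordinates of $\F^N$ to the nodes, $z(v)$ of them to node $v$. If $|\F|\ge2(m+n)N|V|$, then each of the following is possible with a linear code that sends at most $w(e)$ symbols on each edge $e$.
\begin{itemize}
\item[(a)] \emph{Distribution.} If the nodes hold their coordinates of $Y\in\F^N$, then each $t_j$ obtains $M_jY$, where $M_j$ is a fixed matrix of rank at least $\fin(t_j;w,z)$.
\item[(b)] \emph{Collection.} There are fixed subspaces $U_i\subseteq\F^N$, with $\dim U_i\ge\fout(s_i;w,z)$, such that if each $s_i$ holds $Y_i\in U_i$, then each node obtains its coordinates of $\sum_iY_i$.
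\end{itemize}
\end{lemma}

\begin{IEEEproof}
Replace each edge $e$ by $w(e)$ edges carrying one symbol each, and treat the local coding coefficients as indeterminates.

For (a), every node sends linear combinations of its incoming symbols and its own coordinates. Let $M_j$ map $Y$ to the incoming symbols and coordinates of $t_j$. An integral maximum flow gives $\fin(t_j;w,z)$ edge disjoint paths that lead from distinct coordinates to $t_j$. Forwarding along these paths makes a minor of $M_j$ of that order equal to $\pm1$. This minor is therefore a nonzero polynomial.

For (b), source $s_i$ freely chooses the vector $\xi_i$ of its outgoing symbols and its own coordinates. Every other node forms its outgoing symbols and its coordinates as linear combinations of its incoming symbols. The vector of all $N$ coordinates then has the form $\sum_iH_i\xi_i$. As in (a), some minor of $H_i$ of order $\fout(s_i;w,z)$ is a nonzero polynomial.

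In either part, the product of the selected minors is nonzero and has degree at most $(m+n)N|V|$. By the Schwartz--Zippel lemma, uniformly random coefficients make it nonzero with probability at least $1/2$. Fix such coefficients. In (b), let $U_i$ be the image of $H_i$, and let $s_i$ choose $\xi_i$ as a linear function of $Y_i$ with $H_i\xi_i=Y_i$.
\end{IEEEproof}

We say that $w$ \emph{supports rate $\rho$ from $s_i$} if the max-flow under $w$ from $s_i$ to each single terminal is at least $\rho$. It \emph{supports rate $\rho$ to $t_j$} if the max-flow from each single source to $t_j$ is at least $\rho$. For integral $w$ and $\rho$, concentrating $z$ at one node gives two special cases of Lemma~\ref{lem:code}.
\begin{itemize}
\item \emph{Source session.} If $w$ supports rate $\rho$ from $s_i$, then $s_i$ can send $\rho$ symbols to all terminals.
\item \emph{Terminal session.} If $w$ supports rate $\rho$ to $t_j$ and each source holds a vector in $\F^\rho$, then $t_j$ can obtain the sum of these vectors.
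\end{itemize}
Several codes can run side by side, and their symbol counts add on each edge. Since $G$ is acyclic, a node may use what it obtains in one code as its input to another.

\section{Networks with connectivity $(m+n)/3$}
\label{sec:third}

We begin with the bound that is the better one for small $m$ and $n$.

\begin{theorem}
\label{thm:third}
Let $G$ be a $k$-connected directed acyclic network with $m$ sources and $n$ terminals, where $3k\ge m+n$. Then $G$ has a vector linear code of rate one over every finite field. For a fixed field, the code can be found in randomized polynomial time.
\end{theorem}

\begin{IEEEproof}
Delete all nodes that lie on no source terminal path. Following \cite{RL}, let $c_s(v)$ be the number of sources that reach $v$, and let $c_t(v)$ be the number of terminals that $v$ reaches.

\emph{Case 1: $c_s(v)+c_t(v)\le2k$ for every node $v$.}
Use messages of length $2k$. Capacity one on each edge whose tail is reached by $s_i$ supports rate $k$ from $s_i$. With these capacities, run a source session for the first half of each $X_i$. Capacity one on each edge whose head reaches $t_j$ supports rate $k$ to $t_j$. With these capacities, run a terminal session that gives each $t_j$ the sum of the second halves. Every terminal can now compute $Z$. The number of symbols on an edge $(u,v)$ is at most
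\[
c_s(u)+c_t(v)\le c_s(v)+c_t(v)\le2k.
\]

\emph{Case 2: $c_s(v)+c_t(v)\ge2k+1$ for some node $v$.}
Let $A$ be the set of sources that reach $v$, and let $B$ be the set of terminals that $v$ reaches. Put $a=|S\setminus A|$ and $b=|T\setminus B|$. Then
\[
a+b\le m+n-2k-1\le k-1.
\]
Use messages of length $\ell=\max(k-1,1)$. Let $E^-$ consist of the edges whose head reaches $v$, and let $E^+$ consist of the edges whose tail is reached by $v$. These sets are disjoint because $G$ is acyclic. Let $E^0$ be the set of remaining edges.

We first deliver $Z_A=\sum_{s_i\in A}X_i$ to $v$ and to all terminals outside $B$. Let $w$ equal $\ell$ on $E^-$, $b$ on $E^0$, and $0$ on $E^+$. Let $z$ equal $\ell$ at each node of $\{v\}\cup(T\setminus B)$, and $0$ elsewhere. We claim that
\begin{equation}
\label{eq:full}
\fout(s;w,z)\ge(b+1)\ell\quad\text{for all }s\in A.
\end{equation}
Let $R\ni s$. Since $s$ reaches $v$, either $v\in R$ or $\eout(R)$ contains an edge of $E^-$. Either alternative contributes $\ell$ to $z(R)+w(\eout(R))$. If $T\setminus B\subseteq R$, these terminals contribute a further $b\ell$. Otherwise some $t\in T\setminus B$ lies outside $R$, so $b\ge1$ and $\ell=k-1$. The $k$ edge disjoint paths from $s$ to $t$ avoid $E^+$, because $v$ does not reach $t$. Hence $\eout(R)$ contains $k$ edges of capacity at least $b$. At most one of them has been counted already, and the others contribute at least $(k-1)b=b\ell$. This proves \eqref{eq:full}.

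Lemma~\ref{lem:code}(b) now gives $U_i=\F^{(b+1)\ell}$ for each $s_i\in A$. Let these sources input $(X_i,\dots,X_i)$, and let the other sources input zero. Then $v$ and all terminals outside $B$ obtain $Z_A$.

Next, let $w'$ equal $0$ on $E^-$, $a$ on $E^0$, and $\ell$ on $E^+$. Let $z'$ equal $\ell$ at each node of $\{v\}\cup(S\setminus A)$, and $0$ elsewhere. Apply Lemma~\ref{lem:code}(a) to the vector $Y$ that consists of $Z_A$ and the messages of the sources outside $A$. For $t\in B$, the proof of \eqref{eq:full} in the reverse network gives $\fin(t;w',z')\ge(a+1)\ell$. Thus $t$ recovers $Y$, and hence $Z$.

Now let $t\in T\setminus B$. Paths from $S\setminus A$ avoid $E^-$. So a set $R\ni t$ either contains $S\setminus A$ or is entered by $k$ edges of capacity at least $a$. As $k\ge\ell$, we get $\fin(t;w',z')\ge a\ell$. Since $v$ does not reach $t$, what $t$ receives in this code depends only on the $a\ell$ symbols held by $S\setminus A$. Therefore $t$ recovers all of them. It already has $Z_A$, so it can compute $Z$.

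Together the two codes send at most $\ell$ symbols on each edge of $E^-\cup E^+$, and at most $a+b\le\ell$ on each edge of $E^0$.

In both cases the construction needs only reachability computations and the random choices of Lemma~\ref{lem:code}. The dimensions and the field size are polynomial in the size of $G$, and success can be checked by computing ranks.
\end{IEEEproof}

\begin{remark}
For $m=n=3$ and $k=2$, Case~2 covers the nodes of types $(3,3)$, $(2,3)$ and $(3,2)$ in \cite{RL}. Case~1 replaces the remaining, and longest, case of that paper. The price is that our code is vector linear, whereas the codes of \cite{RL,SD} are scalar linear.
\end{remark}

\section{Insufficiency of connectivity $(\frac14-o(1))\min(m,n)$}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Let $\mu=\min(m,n)\ge3$. Then
\[
K(m,n)>\frac{\mu-1}{4}-\sqrt{\mu\ln\mu}.
\]
If there is a Hadamard matrix of order $\mu$, for example if $\mu$ is a power of two, then $K(m,n)>\mu/4$.
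\end{theorem}

\begin{IEEEproof}
Put $d=\mu-1$. Suppose that $k\ge1$ and that $C_1,\dots,C_d\subseteq\{1,\dots,d\}$ satisfy
\begin{equation}
\label{eq:sep}
|C_i\setminus C_j|\ge k\quad\text{for all }i\ne j.
\end{equation}
We construct a $k$-connected network that is not solvable.

Take $d$ disjoint bottleneck edges $e_1,\dots,e_d$. For $i\le d$, join $s_i$ to the tail of each $e_l$ with $l\in C_i$, and join the head of each $e_l$ with $l\notin C_i$ to $t_i$. Also join $s_i$ to $t_i$ by $k$ direct edges. Join $s_\mu$ to all the tails, and join all the heads to $t_\mu$. Finally, add $k$ direct edges from $s_i$ to $t_j$ whenever $i>\mu$ or $j>\mu$.

For distinct $i,j\le d$ there are $|C_i\setminus C_j|$ edge disjoint paths from $s_i$ to $t_j$. Condition \eqref{eq:sep} also shows that each $C_i$ and its complement have at least $k$ elements. This handles the remaining pairs that involve $s_\mu$ or $t_\mu$. The network is therefore $k$-connected.

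Consider any $(r,\ell)$ code, and fix $X_i=0$ for $i>\mu$. Let $Y_l$ be the vector on $e_l$, and let $Y=(Y_1,\dots,Y_d)$. Since $t_\mu$ decodes, $Y$ determines $Z$. For $j\le d$, decoding at $t_j$ gives a function $\psi_j$ with
\[
\psi_j\big((Y_l)_{l\notin C_j},X_j\big)=Z .
\]
The vectors $Y_l$ with $l\notin C_j$ do not depend on $X_j$. Replacing $X_j$ by zero therefore gives
\[
\psi_j\big((Y_l)_{l\notin C_j},0\big)=Z-X_j .
\]
So $Y$ determines $X_1,\dots,X_d$, and then also $X_\mu$. Counting values gives $\mu r\le d\ell$. Hence $r<\ell$, and $K(m,n)>k$.

It remains to find the sets, for which we use two standard constructions. Let $\gamma=d/4-\sqrt{\mu\ln\mu}$; we may assume $\gamma\ge0$. For independent uniformly random sets, $|C_i\setminus C_j|$ is binomial with parameters $d$ and $1/4$. By Hoeffding's inequality it is at most $\gamma$ with probability at most $\mu^{-2}$. There are fewer than $\mu^2$ ordered pairs, so some choice satisfies \eqref{eq:sep} with $k=\lfloor\gamma\rfloor+1$.

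Given a Hadamard matrix of order $\mu$, normalize its first row and column to be all ones, and delete them. Let $C_i$ be the set of positions of $-1$ in row $i$. Orthogonality gives $|C_i|=\mu/2$ and $|C_i\cap C_j|=\mu/4$. Thus \eqref{eq:sep} holds with $k=\mu/4$.
\end{IEEEproof}

\section{Networks with connectivity $\frac{mn}{m+n}+\frac32$}
\label{sec:main}

We now state the main result.

\begin{theorem}
\label{thm:main}
Let $G$ be a $k$-connected directed acyclic network with $m$ sources and $n$ terminals, and let
\[
\theta=\frac{mn}{m+n}+1+\frac{2mn}{(m+n)^2}\ \le\ \frac{mn}{m+n}+\frac32 .
\]
Over every finite field, $G$ has a vector linear code of rate at least $k/\theta$. In particular, $G$ is solvable if
\[
k\ge\frac{mn}{m+n}+\frac32 .
\]
If the last inequality is strict, then for a fixed field a code of rate one can be found in randomized polynomial time.
\end{theorem}

\begin{remark}
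The resulting bound on $K(m,n)$ is smaller than $\min(m,n)$ whenever $m+n\le\frac25\min(m,n)^2$. For $n=Cm$ with $C\ge1$ fixed, it is $\frac{C}{C+1}m+O(1)$.
\end{remark}

The idea is easiest to see when $m=n$. We spread the coordinates of one vector over the nodes, and add the messages there as far as the network permits. Suppose that $s_i$ can contribute a fraction $\alpha_i$ of its message, and that $t_j$ can read a fraction $\beta_j$ of the result. The missing fractions $1-\alpha_i$ and $1-\beta_j$ are sent in source and terminal sessions.

By duality, it is enough to bound the cost of these sessions under arbitrary edge prices that sum to one. We place the coordinates in proportion to the prices. Write the cost of a unit rate session for $s_i$ as $a_i/k$, where $0\le a_i\le1$. If this cost is high, then $s_i$ must be well connected to the expensive edges, and hence to the coordinates. Roughly, one can take $\alpha_i=a_i$. The missing fraction then costs $a_i(1-a_i)/k\le1/(4k)$. Terminals behave in the same way, so all $2m$ sessions together cost at most $m/(2k)$.

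\subsection{Allocations}

The reverse of a $k$-connected network is $k$-connected, and $\theta$ is symmetric in $m$ and $n$. We may therefore assume that $m\le n$. Put
\[
p=\frac{n}{m+n},\qquad q=\frac{m}{m+n},\qquad h=\frac{mn}{m+n},
\]
\[
x=2p-p^2,\qquad y=2q-q^2 .
\]
Then $p+q=1$ and $2q\le1$. Moreover,
\begin{equation}
\label{eq:const}
mp^2+nq^2=h,\qquad x+y+h=1+2pq+h=\theta .
\end{equation}

\begin{definition}
An \emph{allocation} consists of a nonnegative function $z$ on $V$ with $z(V)=1$, numbers $\alpha_i\in[0,x]$ and $\beta_j\in[0,y]$, and nonnegative functions $f_i$ and $g_j$ on $E$, such that for all $i\le m$ and $j\le n$:
\begin{itemize}
\item[(A1)] $\fout(s_i;x/k,z)\ge\alpha_i$ and $\fin(t_j;y/k,z)\ge\beta_j$;
\item[(A2)] $f_i$ supports rate $2p-\alpha_i$ from $s_i$, and $g_j$ supports rate $2q-\beta_j$ to $t_j$.
\end{itemize}
In (A1), $x/k$ and $y/k$ denote constant functions on $E$. The \emph{load} of the allocation is $L=\sum_if_i+\sum_jg_j$.
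\end{definition}

\subsection{From an allocation to a code}

\begin{lemma}
\label{lem:alloc}
If there is a rational allocation with $L(e)\le h/k$ for every edge $e$, then $G$ has a linear code of rate at least $k/\theta$ over every finite field.
\end{lemma}

\begin{IEEEproof}
Let $N$ be a common denominator of $p$, $q$, $x/k$, $y/k$ and all values in the allocation. Use messages in $\F^N$, with $\F$ large. Assign $Nz(v)$ coordinates to each node $v$.

Apply Lemma~\ref{lem:code}(b) with capacity $Nx/k$ on every edge, and Lemma~\ref{lem:code}(a) with capacity $Ny/k$ on every edge. By (A1), we obtain a collection code and a distribution code with
\[
\dim U_i\ge N\alpha_i,\qquad \rank M_j\ge N\beta_j .
\]

Choose a subspace $P\subseteq\F^N$ of dimension $2qN$ on which every $M_j$ still has rank at least $N\beta_j$. To see that one exists, let $\Gamma$ be an $N\times2qN$ matrix of indeterminates. Since $\beta_j\le y\le2q\le1$, the matrix $\Gamma$ has a nonzero minor of order $2qN$, and each $M_j\Gamma$ has a nonzero minor of order $N\beta_j$. Over a large field some value of $\Gamma$ makes all these minors nonzero. Its column space is a suitable $P$. (If $m=n$, then $P=\F^N$.)

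Let $\pi_i$ be a linear projection of $\F^N$ onto $U_i\cap P$. Then
\begin{align}
\rank(I-\pi_i)&\le(N-\dim U_i)+(N-\dim P)\notag\\
&\le N(2p-\alpha_i).\label{eq:src}
\end{align}
By the choice of $P$,
\begin{equation}
\label{eq:term}
\dim(P\cap\ker M_j)\le N(2q-\beta_j).
\end{equation}
Hence there is a linear map $Q_j:\F^N\to\F^{N(2q-\beta_j)}$ that is injective on $P\cap\ker M_j$. Define
\[
W=\sum_i\pi_iX_i\ \in P .
\]
Run the following codes side by side.
\begin{enumerate}
\item The collection code, with input $\pi_iX_i\in U_i$ at $s_i$. Each node obtains its coordinates of $W$.
\item The distribution code, with input $W$. Each $t_j$ obtains $M_jW$.
\item For each $j$, a terminal session with capacities $Ng_j$ and input $Q_j\pi_iX_i$ at $s_i$. This is possible by (A2), and $t_j$ obtains $Q_jW$.
\item For each $i$, a source session with capacities $Nf_i$ that sends $(I-\pi_i)X_i$ to all terminals. This is possible by \eqref{eq:src} and (A2).
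\end{enumerate}
The pair of maps $(M_j,Q_j)$ is injective on $P$. So $t_j$ recovers $W$ linearly, and it outputs
\[
W+\sum_i(I-\pi_i)X_i=Z .
\]
By \eqref{eq:const}, each edge carries at most $N(x+y+h)/k=N\theta/k$ symbols.
\end{IEEEproof}

\section{Analysis of the load}
\label{sec:load}

It remains to find an allocation of load at most $h/k$ on every edge. We first bound the average load under given prices. Fix a nonnegative function $c$ on $E$ with $c(E)=1$, and write $c\cdot w=\sum_ec(e)w(e)$. Define
\[
z(v)=\sum_{e:\ \mathrm{head}(e)=v}c(e).
\]
Then $z(V)=1$, and
\begin{equation}
\label{eq:inside}
c(E(R))\le z(R)\quad\text{for all }R\subseteq V.
\end{equation}
Let
\begin{align*}
a_i&=k\min\{c\cdot w:\ w\text{ supports rate $1$ from }s_i\},\\
b_j&=k\min\{c\cdot w:\ w\text{ supports rate $1$ to }t_j\}.
\end{align*}
These minima, over real $w\ge0$, are linear programs. By $k$-connectivity the constant function $1/k$ is feasible for each of them. So the minima are attained, and $a_i,b_j\in[0,1]$.

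\begin{claim}
\label{claim:key}
For all $i$ and $j$,
\begin{align*}
\fout(s_i;x/k,z)&\ge\min(a_i,x),\\
\fin(t_j;y/k,z)&\ge\min(b_j,y).
\end{align*}
\end{claim}

\begin{IEEEproof}
Let $R\ni s_i$ and $d=|\eout(R)|$. We must show that $z(R)+xd/k\ge\min(a_i,x)$. This is clear if $d\ge k$, so assume $d<k$.

For each terminal, at least $k-d$ of its $k$ edge disjoint paths from $s_i$ avoid $\eout(R)$. These paths lie in $E(R)$. Thus the function that equals $1/(k-d)$ on $E(R)$ and $0$ elsewhere supports rate $1$ from $s_i$. By \eqref{eq:inside},
\[
a_i\le\frac{k\,z(R)}{k-d}.
\]
It follows that
\[
z(R)+\frac dk\,x\ \ge\ \Big(1-\frac dk\Big)a_i+\frac dk\,x\ \ge\ \min(a_i,x).
\]

For the second inequality, let $R\ni t_j$ and $d=|\ein(R)|$. A path that ends at $t_j$ and avoids $\ein(R)$ lies in $E(R)$. The same calculation therefore applies with $b_j$ and $y$.
\end{IEEEproof}

\begin{claim}
\label{claim:avg}
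There is an allocation with $c\cdot L\le h/k$.
\end{claim}

\begin{IEEEproof}
Take $z$ as above, $\alpha_i=\min(a_i,x)$ and $\beta_j=\min(b_j,y)$. Claim~\ref{claim:key} gives (A1). Let $f_i$ be $2p-\alpha_i$ times a minimizer in the definition of $a_i$. Let $g_j$ be $2q-\beta_j$ times a minimizer in the definition of $b_j$. Then (A2) holds, and
\[
k\,(c\cdot L)=\sum_i(2p-\alpha_i)a_i+\sum_j(2q-\beta_j)b_j .
\]
If $a_i\le x$, then $(2p-\alpha_i)a_i=p^2-(p-a_i)^2\le p^2$. If $a_i>x$, then $(2p-\alpha_i)a_i=(2p-x)a_i=p^2a_i\le p^2$. In the same way, each term of the second sum is at most $q^2$. By \eqref{eq:const}, the total is at most $h$.
\end{IEEEproof}

\begin{lemma}
\label{lem:exist}
There is a rational allocation with $L(e)\le h/k$ for every edge $e$.
\end{lemma}

\begin{IEEEproof}
Written in terms of cuts, (A1) and (A2) are finitely many linear inequalities in $(z,\alpha,\beta,f,g)$ with rational coefficients. So the allocations form a rational polyhedron, which is nonempty by Claim~\ref{claim:avg}. Hence
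\[
\mathcal L=\{u\in\mathbb R^E:\ u\ge L\text{ for some allocation}\}
\]
is a nonempty polyhedron as well.

Suppose that $\mathcal L$ does not contain the constant function $h/k$. Separation gives a nonzero $c\in\mathbb R^E$ with $c\cdot u>c(E)\,h/k$ for all $u\in\mathcal L$. Since $\mathcal L$ is closed under increasing any coordinate, $c\ge0$. After scaling $c$ so that $c(E)=1$, this contradicts Claim~\ref{claim:avg}.

Thus the allocations with $L\le h/k$ form a nonempty rational polyhedron, and it contains a rational point.
\end{IEEEproof}

Lemmas~\ref{lem:alloc} and~\ref{lem:exist} give a linear code of rate at least $k/\theta$. Also $2pq\le\frac12$, so $\theta\le h+\frac32$. This proves Theorem~\ref{thm:main} apart from the running time, which is established in the Appendix.

\section{Discussion and Future Work}
\label{sec:disc}

For directed acyclic networks with $\mu=\min(m,n)\ge3$, we have shown that $K(m,n)>\frac{\mu-1}{4}-\sqrt{\mu\ln\mu}$ and
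\[
K(m,n)\le\Big\lceil\min\Big\{\frac{m+n}{3},\ \frac{mn}{m+n}+\frac32\Big\}\Big\rceil .
\]
These bounds leave the following questions.
\begin{itemize}
\item We have not determined the leading constant. Asymptotically, $K(m,m)/m$ lies between $1/4$ and $1/2$. Our bounds also do not decide whether $K(4,4)$ is $2$ or $3$.
\item Our codes divide the capacity of an edge among several sessions, so they need vector messages. We do not know whether the same connectivity suffices for scalar linear codes.
\item Theorem~\ref{thm:main} gives no improvement on $\min(m,n)$ once $\max(m,n)\ge\min(m,n)^2$. It would be interesting to know how unbalanced $m$ and $n$ can be while a saving remains possible.
\end{itemize}

\appendix[Finding the code of Theorem~\ref{thm:main} efficiently]

Assume that $m\le n$ and $k>h+\frac32$. The common denominator in Lemma~\ref{lem:alloc} may be very large, so we round the allocation instead.

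The number $2(m+n)(k-h-\frac32)$ is a positive integer. Hence
\[
\theta/k\le1-\varepsilon,\quad\text{where }\varepsilon=\frac1{2k(m+n)}.
\]
Each condition in (A1) and (A2) asks for the existence of certain flows. With flow variables, the allocations of load at most $h/k$ are described by a linear program of polynomial size. It is feasible by Lemma~\ref{lem:exist}, so a rational solution can be found in polynomial time.

Put $\nu=|V|$, $D=2+m(2\nu+1)+2n$ and $N_0=D/\varepsilon$. Then $N_0$ is an integer, and it is polynomial in the size of $G$ because $k\le|E|$. Assign $\lceil N_0z(v)\rceil$ coordinates to each node $v$. Their total number $N$ satisfies $N_0\le N\le N_0+\nu$.

Repeat the proof of Lemma~\ref{lem:alloc} with messages in $\F^N$. Give the collection and distribution codes the capacities $\lceil N_0x/k\rceil$ and $\lceil N_0y/k\rceil$. Then $\dim U_i\ge N_0\alpha_i$ and $\rank M_j\ge N_0\beta_j$. Choose $P$ of dimension $\lceil2qN_0\rceil\le N$ so that each $M_j$ has rank at least $N_0\beta_j$ on $P$. In place of \eqref{eq:src} and \eqref{eq:term} we get
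\begin{align*}
\rank(I-\pi_i)&\le N_0(2p-\alpha_i)+2\nu,\\
\dim(P\cap\ker M_j)&\le N_0(2q-\beta_j)+1 .
\end{align*}
Every cut between a source and a terminal contains an edge. So the capacities $\lceil N_0f_i\rceil+2\nu$ and $\lceil N_0g_j\rceil+1$ support source and terminal sessions of these sizes. The number of symbols on any edge is at most
\[
N_0\theta/k+D\le N_0(1-\varepsilon)+D=N_0\le N ,
\]
so the code has rate at least one.

All matrix dimensions, and the degrees of all polynomials that must be nonzero, are polynomial in the size of $G$. An extension field of polynomial size therefore makes each random choice succeed with probability at least $1/2$. Each choice can be checked by rank computations and repeated if it fails. The expected running time is polynomial. \hfill$\blacksquare$

\end{document}
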